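# Structural Identification of Partially Observable Markov Decision Processes with Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller who cannot see the state of a system usually still knows more about it than the modeler who studies her decisions. Structural models settle this by assumption: she is taken either to see the hidden state or to see only what the modeler sees. We show that her information can instead be recovered from the data. We study a Partially Observable Markov Decision Process (POMDP) in which the controller starts with private information and receives a private signal in every period, while the modeler observes a noisy sensor. Suppose that the hidden state is persistent and matters for choice, and that the sensor has rich support. Then two decisions and three readings per controller identify the number of hidden states, their dynamics, the sensor, the distribution of initial beliefs, the policy, and the private signals up to Blackwell equivalence. None of these is restricted to a parametric family. Rewards follow under the usual normalization, and maximum likelihood over all information structures is consistent. With Gumbel shocks, bounded private signals and a positivity condition on the dynamics, a generic scalar Gaussian or Poisson sensor suffices for any number of states. Identification can fail with only one decision, without persistence, or with a finite-valued sensor in a finite panel.

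## I. Introduction

In a POMDP the controller acts on a Bayesian belief about a hidden state [2]. Chang, Garcia, Wang and Sun [1] showed how to estimate such a model from recorded histories. Their method rests on the premise that the modeler knows the controller's initial belief and sees every signal she receives about the state. The modeler can then compute her belief by Bayes' rule. Hidden Rust models [3] adopt the opposite premise: the controller sees the state, and only the modeler does not.

Most applications lie in between. A maintenance manager hears the engine and talks to the driver, and a physician examines the patient. These impressions are noisy, they go unrecorded, and they accumulate. The belief is then a latent, serially dependent vector with a possibly continuous distribution. Its effect on choices is mixed with that of random rewards, and those choices select the transitions that are observed. The distinction matters in practice. For example, a new diagnostic tool is worthless to a manager who already knows the state.

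In this paper we prove that neither premise is needed. We allow private signals of any form, whose law may depend on the previous action, and an unknown distribution of initial beliefs. The policy is an unknown Lipschitz function of the belief. The modeler observes a sensor that affects decisions only through the belief and is independent of the private signal given the state. Our main result, Theorem 2, states that two decisions and three sensor readings determine the joint law of the whole process, including the hidden states and the private beliefs. It covers permanent states, deteriorating states and recurrent states.

The argument uses the second decision to measure the belief held at the first. In log-odds coordinates a sensor reading translates the belief, and a private signal convolves its distribution with an unknown kernel. A Mellin transform of the data therefore gives the transform of the first-period belief distribution, multiplied by an unknown function. The main step is to show that the form of Bayes' rule leaves no freedom in this function.

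We then recover the rewards and obtain a consistent estimator. For soft-optimal controllers we weaken the support condition considerably: a scalar sensor can identify a private signal of dimension $|S|-1$. We also give counterexamples that mark the limits of the result.

Section II reviews related work. Section III presents the model and Section IV its likelihood. Section V states the identification results, and Section VI illustrates them for equipment replacement. Proofs are in the Appendix.

## II. Literature Review

Structural estimation of Markov decision processes goes back to [4], and the basic identification results are in [5], [6]. A recent survey that also covers inverse reinforcement learning is [7]. The POMDP model of [1] has finitely many observations, a known number of states and no private signal about the state. It treats an unknown initial belief through long histories, and it leaves the case of unknown $|S|$ open. We require a richer sensor than [1]. Proposition 1 shows that some such requirement is unavoidable in a finite panel.

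Models with finitely many latent types or states known to the controller are identified in [3], [8], [9]. Hu and Shum [10] allow a continuous scalar latent state and use four or five periods. They assume that certain integral operators are injective and fix the scale of the latent state by a normalization. Here the latent belief is multidimensional, the required injectivity is proved, and beliefs are recovered as probabilities.

The closest result on learning is due to Bunting, Diegert and Maurel [11]. Their agent knows a permanent scalar factor and learns a Gaussian factor from outcomes that the modeler also observes. She receives no flow of private signals. Work that leaves the information structure unrestricted obtains identified sets for payoffs, in static [12] and dynamic [13] models. In decision theory, private information is identified from choices over rich families of menus [14], [15]. Our controller faces a single menu with unknown payoffs. We know of no earlier point identification of an unrestricted private signal process in a controlled hidden Markov model.

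Several of our tools are classical. Standard measures and Hellinger transforms come from the comparison of experiments [16], [17]. The recovery of the sensor is akin to the use of tail restrictions for mixtures [18]. One step of Lemma 3 follows the idea of Kotlarski's lemma [19]. Complex extensions of the filter appear in [20], and Proposition 2 uses the perturbation of the lognormal law in [21].

## III. A POMDP Model with Private Signals

Let $S$, $Z$ and $A$ be finite sets of hidden states, observed states and actions, and let $n=|S|$. Let $X$ be the unit simplex in $\mathbb R^S$, with vertices $e_s$. For row vectors, $u\circ v$ is the coordinatewise product, $|u|$ is the $\ell^1$ norm, and $[u]=u/|u|$. The vector $u_I$ is $u$ with the coordinates outside $I$ set to zero. *Homogeneous* means positively homogeneous of degree one.

A *model* consists of the following five objects. Each random draw is independent of all earlier ones, given the variables on which its law is stated to depend.

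1. **Dynamics.** $P_{zaz'}(s,s')$ is the probability of moving from $(z,s)$ to $(z',s')$ under action $a$.
2. **Sensor.** In each period $t\ge1$, controller and modeler see a reading $w_t\sim F_{s_t}$. Put $F=\sum_sF_s$ and $f=(dF_s/dF)_{s\in S}$, so that $f(w)\in X$.
3. **Private signals.** After action $a_t=a$, the controller alone sees $y_{t+1}\sim G^a_{s_{t+1}}$, with values in an arbitrary standard Borel space.
4. **Initial beliefs.** Before seeing $w_1$, the controller has a private posterior $x_0\in X$ about $s_1$. With $\mu_z(dx)=\Pr(z_1=z,\,x_0\in dx)$, this means $\Pr(z_1=z,\,x_0\in dx,\,s_1=s)=x_s\,\mu_z(dx)$.
5. **Policy.** With belief $x_t$ she chooses $a$ with probability $\pi_a(z_t,x_t)$, where $\pi_a(z,\cdot)$ is Lipschitz on $X$. We write $\pi_a(z,u)$ for $\pi_a(z,[u])$. The value at $u=0$ is immaterial.

A signal matters only through its normalized likelihood vector. We therefore take $y\in X$ and
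$$G^a_s(dy)=y_s\,\nu_a(dy),\qquad \int y_s\,\nu_a(dy)=1\quad(s\in S).$$
The measure $\nu_a$ is the *standard measure* of the signal. Two signals are Blackwell equivalent exactly when their standard measures coincide [16], [17]. Likewise, their restrictions to the states in $I\subseteq S$ are equivalent exactly when the standard measures give the same integral to every nonnegative homogeneous Borel function of $y_I$.

The information assumption of [1] is $\nu_a=n\,\delta_{(1/n,\dots,1/n)}$. That of [3] is $\nu_a=\sum_s\delta_{e_s}$.

By Bayes' rule the controller's beliefs are
$$x_1=[x_0\circ f(w_1)],\qquad x_{t+1}=\big[(x_tP_{z_ta_tz_{t+1}})\circ y_{t+1}\circ f(w_{t+1})\big].\tag{III.1}$$

### A. Soft Bellman Equation

Suppose that action $a$ pays $r(z,s,a)+\epsilon_t(a)$, where the shocks are i.i.d. centered Gumbel variables seen only by the controller. Let $\beta\in[0,1)$ be the discount factor. Extend any function $V(z,\cdot)$ on $X$ homogeneously, and put
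$$E_aV(z,u)=\sum_{z'}\iint V\big(z',(uP_{zaz'})\circ y\circ f(w)\big)\,\nu_a(dy)F(dw).$$
As in [1], [4], optimal behavior is described on $Z\times X$ by
$$Q_a=x\cdot r(z,\cdot,a)+\beta E_aV,\qquad V=\log\sum_ae^{Q_a},\qquad \pi_a=e^{Q_a-V}.\tag{III.2}$$

**Theorem 1.** *Equation (III.2) has a unique continuous solution. The resulting policy is strictly positive and Lipschitz.*

We call a model with this policy *soft-optimal*. Our main theorem does not require soft optimality.

## IV. Maximum Likelihood Estimation

The data are $N$ independent histories
$$\zeta=(z_1,w_1,a_1,z_2,w_2,a_2,z_3,w_3).$$
The modeler cannot compute (III.1), so the private variables must be integrated out. For $h=(z_1,a_1,z_2,a_2,z_3)$ and $d_1,d_2,d_3\in\mathbb R^S_+$, define the *response function*
$$\Phi_h(d_1,d_2,d_3)=\iint\pi_{a_1}(z_1,u)\,\pi_{a_2}(z_2,v)\,(vP_{z_2a_2z_3})\cdot d_3\ \nu_{a_1}(dy)\,\mu_{z_1}(dx),\tag{IV.1}$$
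where
$$u=x\circ d_1,\qquad v=(uP_{z_1a_1z_2})\circ y\circ d_2 .$$
This function is continuous by dominated convergence. It is homogeneous in each argument and linear in $d_3$.

Summing over $s_1,s_2,s_3$ shows that $\zeta$ has density $\Phi_h(f(w_1),f(w_2),f(w_3))$ with respect to counting measure times $F^{\otimes3}$. By homogeneity, $f$ may be replaced by the vector $g$ of sensor densities with respect to any other dominating measure. The log-likelihood is thus
$$\log\ell=\sum_{i=1}^N\log\Phi_{h_i}\big(g(w_{1,i}),g(w_{2,i}),g(w_{3,i})\big).\tag{IV.2}$$
We maximize it over the dynamics, the rewards, the sensor parameters and *all* measures $\mu_z$ and $\nu_a$.

## V. Model Identification

For a measure $m$ on $\mathbb R_+^S$, let $\mathcal K(m)$ be the family of nonempty sets $I\subseteq S$ such that $m\{x:x_s>0\text{ for all }s\in I\}>0$. These are the sets of states that can remain possible together.

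A model is *regular* if there is an action $k$ ("keep") for which the following hold.

- **A1 (Persistence).** For each $z$ there is $z^+$ such that all principal minors of $P_{zkz^+}$ are nonzero.
- **A2 (Relevance).** The policy is strictly positive, and for each $z$ the numbers $\pi_k(z,e_s)$, $s\in S$, are distinct.
- **A3 (Supports).** With $\mathcal K=\mathcal K(\nu_k)$, we have $\mathcal K(\mu_z)=\mathcal K$ for all $z$ and $\mathcal K(\nu_a)\subseteq\mathcal K$ for all $a$.

The sensor is *rich* if the image of $F$ under $f$ has support $X$.

*Remark 1.* Condition A1 holds for the identity matrix, for triangular matrices with positive diagonal, and for strictly diagonally dominant matrices. Actions other than $k$ may reset the state.

Condition A3 holds if each $\mu_z$ and $\nu_k$ put some mass in the interior of $X$, whatever the other signals are. It also holds for a completely arbitrary signal that is received in every period, including the first, on top of a full-support prior on $Z\times S$.

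A Gaussian sensor $N(\theta_s,\mathrm{Id})$ with affinely independent means is rich.

In a regular model the beliefs stay in $\mathcal X=\{x\in X:\operatorname{supp}x\in\mathcal K\}$. Call $I$ *reachable under $a$* if $I\subseteq\operatorname{supp}(xP_{zaz'})$ for some $x\in\mathcal X$ and $z,z'\in Z$.

**Definition 1 (Observational equivalence).** Two models are observationally equivalent if they give the same law to $\zeta$.

**Definition 2 (Agreement).** A model $\tilde M$ agrees with a regular model $M$ on the same $S$ if:

1. they have the same sensor, dynamics and measures $\mu_z$;
2. their policies coincide on $Z\times\mathcal X$;
3. for each $a$, their private signals are Blackwell equivalent on every set reachable under $a$.

Agreement leaves out only the policy at beliefs outside $\mathcal X$, and comparisons between states that are never possible together when a signal arrives. If $S\in\mathcal K$, it gives the entire policy. In that case it also gives the entire measure $\nu_a$ whenever some $P_{zaz'}$ has no zero column.

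**Theorem 2.** *Two observationally equivalent regular models with rich sensors have the same number of hidden states and, after relabeling, agree. In particular they have the same $\nu_k$, and they give the same law to the infinite process $(s_t,z_t,w_t,x_t,a_t)_{t\ge1}$.*

Once the belief process is known, rewards require only the normalization that is already needed for fully observed models [6].

**Theorem 3.** *Two soft-optimal models that agree, and that share $\beta$ and the reward $r(\cdot,\cdot,a^0)$ of one reference action, have the same rewards.*

**Corollary 1.** *Fix $n$, $\beta$ and $r(\cdot,\cdot,a^0)$. Maximize (IV.2) over soft-optimal models with sensor $N(\theta_s,\mathrm{Id})$, where $(\theta,r)$ ranges over a compact set and $P,\mu,\nu$ are unrestricted. Suppose that the true model is in this class, is regular with $S\in\mathcal K$, and has affinely independent means. Then, up to relabeling, the estimators of $\theta$, $P$, $r$, $\mu$ and $\nu_k$ converge in probability to their true values as $N\to\infty$. For the measures, convergence is in the weak topology.*

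### A. Sensitivity to the Sensor

A rich sensor occasionally produces almost conclusive readings, and a rich Gaussian sensor needs dimension at least $n-1$. Under soft optimality neither feature is necessary.

Call a model *bounded* if both of the following hold.

- Every $\mu_z$ and $\nu_a$ is carried by the vertices of $X$ together with a compact subset of its interior.
- Every $P_{zaz'}$ is either strictly positive or has at most one nonzero column.

**Theorem 4.** *Let $M$ and $\tilde M$ be regular, soft-optimal and observationally equivalent. They have the same number of states and agree in each of the following cases.*

*(a) They have the same sensor, and the support of the image of $F$ under $f$ has nonempty interior in $X$.*

*(b) Both are bounded. Their sensors have the form $F_s(dw)=e^{\theta_sw-\Lambda(\theta_s)}\rho(dw)$, where $\rho$ is a given measure on $\mathbb R$ with support unbounded above, and $n$ and $\theta_1<\dots<\theta_n$ are unknown. In $M$, the numbers $\theta_n-\theta_s$, $s<n$, are linearly independent over $\mathbb Q$.*

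Case (b) covers a single Gaussian measurement or Poisson count, for every $n$ and almost every $\theta$. Finitely many sensor values are not enough.

**Proposition 1.** *Let $M$ be regular and soft-optimal, with $n\ge2$, $S\in\mathcal K$ and a finite-valued sensor. Fix $T<\infty$. There are two distinct standard measures, arbitrarily close to $\nu_k$ in total variation, whose substitution for $\nu_k$ gives regular soft-optimal models with the same law for the first $T$ periods of data.*

## VI. Illustration: Optimal Equipment Replacement

An engine is good ($s=1$) or bad ($s=2$), and the manager either keeps it or replaces it. For simplicity let $Z$ be a singleton. Let the transition matrix $P$ under "keep" be positive and invertible, and write $p=\pi_k$. Assume that the model is regular and that the sensor is a Gaussian test result with a state-dependent mean.

### A. Recovering the Manager's Beliefs

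In this case beliefs can be read from the data by a formula. Let $\Psi(d,d')$ be the response function for two consecutive decisions to keep, evaluated by linearity at $d_3=P^{-1}e_1^{\top}$. For $0<\lambda<1$ put
$$R(d,\lambda)=\int_0^\infty\big[\Psi(d,(1,\tau))-\Psi(d,(1,0))\big]\,\tau^{-\lambda-1}\,d\tau .$$
By Lemma 2 in the Appendix, $R(d,\lambda)$ is the product of a nonzero analytic function of $\lambda$ alone and
$$B(d,\lambda)=\int p(x\circ d)\,b_1\,(b_2/b_1)^{\lambda}\,\mu(dx),\qquad b=(x\circ d)P .$$
At $d=e_1$ the reading overrides all private information. Hence $B(e_1,\lambda)=cP_{11}^{1-\lambda}P_{12}^\lambda$, where $c=p(e_1)\Pr(s_1=1)$ is identified. Outside a discrete set of $\lambda$,
$$B(d,\lambda)=c\,P_{11}^{1-\lambda}P_{12}^{\lambda}\,\frac{R(d,\lambda)}{R(e_1,\lambda)} .$$

The right side is a functional of the law of the data. The left side is, up to a constant, the moment generating function of the log-odds that the manager carries into period 2, given the reading $d$, the decision to keep, and $s_2=1$. For interior $d$, the function $\log B(d,\cdot)$ is affine exactly when $\mu$ is a point mass. The absence of private information at the first decision is therefore a testable restriction.

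### B. One Decision Is Not Enough

With a single decision, private information and decision noise can be exchanged, even if the modeler is told the true state.

**Proposition 2.** *There are two regular two-state models with the same rich sensor, but different private signals and policies, that give the same law to $(s_1,w_1,a_1,s_2,w_2)$. If their dynamics are replaced by i.i.d. states, which violates only A1, they give the same law to $(s_t,w_t,a_t)_{t\ge1}$.*

The number of decisions in Theorem 2 is thus minimal, and persistence cannot be dropped.

## VII. Conclusions

We have shown that the information of a Bayesian controller can be estimated along with the other primitives of a POMDP. A short panel distinguishes a controller who sees the state, one who sees only the public record, and the cases in between. It does so without a parametric model of her signals or her policy.

The results rely on correct Bayesian updating, and on a sensor that is conditionally independent of the private signal and affects choices only through beliefs. Two questions remain open. The first is the rate of estimation, which is likely to be slow for the measures because they are obtained by deconvolution. The second is whether a finite-valued sensor suffices when histories of unbounded length are observed.

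## VIII. Appendix

### A. Soft Bellman Equation

**Proof of Theorem 1.** For $u\ge0$,
$$\sum_{z'}\iint\big|(uP_{zaz'})\circ y\circ f(w)\big|\,\nu_a(dy)F(dw)=|u|.\tag{VIII.1}$$
Thus $E_a$ is a Markov operator, and the map $\mathcal T$ defined by (III.2) is a $\beta$-contraction on $C(Z\times X)$. In homogeneous form,
$$\mathcal TV(z,u)=\max_{\alpha}\Big\{\sum_a\alpha_a\big(u\cdot r(z,\cdot,a)+\beta E_aV(z,u)\big)-|u|\sum_a\alpha_a\log\alpha_a\Big\},$$
where $\alpha$ ranges over distributions on $A$.

Let $\bar r=\max|r|$ and $L=(\bar r+\log|A|)/(1-\beta)$. If $V$ is $L$-Lipschitz on $\mathbb R^S_+$, then so is $E_aV$ by (VIII.1), and hence so is $\mathcal TV$. Iterating from $V=0$ shows that the fixed point and the functions $Q_a$ are Lipschitz. The claims about $\pi$ follow. ∎

For two parameter values with operators $\mathcal T,\mathcal T'$ and fixed points $V,V'$, the contraction property also gives
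$$\|V'-V\|\le\|\mathcal T'V-\mathcal TV\|/(1-\beta).\tag{VIII.2}$$

### B. Hellinger and Mellin Transforms

All measures on $\mathbb R_+^S$ below are finite and have bounded support. We use the standard fact that a two-sided Laplace transform which converges absolutely on an open subset of $\mathbb R^j$ is analytic there and determines the underlying signed measure. We also use that a real-analytic factor which is not identically zero can be cancelled from an identity between real-analytic functions on a connected domain.

For nonempty $I\subseteq S$, let $\Omega_I=\{\xi\in(0,\infty)^I:\sum_i\xi_i=1\}$. Write $x_I\gg0$ if $x_i>0$ for all $i\in I$. Define
$$x^\xi=\prod_{i\in I}x_i^{\xi_i},\qquad H^I_m(\xi)=\int x^\xi\,m(dx),\qquad K_m\varphi(d)=\int\varphi(x\circ d)\,m(dx).$$

**Lemma 1.** *$H_m^I$ is real analytic on $\Omega_I$. It is positive if $I\in\mathcal K(m)$ and zero otherwise. Let $\varphi\ge0$ be a homogeneous Borel function of $x_I$. Then $\int\varphi\,dm=\int\varphi\,dm'$ in each of these cases:*

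*(a) $H^I_m=H^I_{m'}$, and $\varphi$ vanishes unless $x_I\gg0$;*

*(b) $H^J_m=H^J_{m'}$ for all nonempty $J\subseteq I$.*

**Proof.** Fix $i\in I$. Then $H^I_m$ is the Laplace transform of the image of $x_i1\{x_I\gg0\}\,m(dx)$ under $x\mapsto(\log(x_j/x_i))_{j\in I\setminus i}$. This gives the first claims and (a).

For (b), let $\bar m$ be the image of $|x_I|\,m(dx)$ under $x\mapsto[x_I]$. It has the same transforms $H^J$, $J\subseteq I$, as $m$, and gives the same integral to $\varphi$. Let $\bar m_J$ be its restriction to the points with support exactly $J$. Then $H^J_{\bar m}=\sum_{J\subseteq L\subseteq I}H^J_{\bar m_L}$. By (a) and downward induction on $|J|$, the transforms determine every $\bar m_J$. ∎

Let $\varphi$ be homogeneous and Lipschitz on $\mathbb R^S_+$. For each nonempty $I$ fix a base point $o\in I$, and put
$$\Delta_I\varphi(u)=\sum_{L\subseteq I}(-1)^{|I\setminus L|}\varphi(u_L),$$
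$$\widehat\varphi_I(\xi)=\int_{(0,\infty)^{I\setminus o}}\Delta_I\varphi\Big(e_o+\sum_{j\ne o}\tau_je_j\Big)\prod_{j\ne o}\tau_j^{-\xi_j-1}\,d\tau .$$
For $I=\{o\}$ this means $\widehat\varphi_I=\varphi(e_o)$. For a Lipschitz function $p$ on $X$, write $p(u)=p([u])$ and $p^i(u)=u_i\,p(u)$. The function $p^i$ is homogeneous and Lipschitz.

**Lemma 2.** *(a) $\widehat\varphi_I$ converges absolutely and is real analytic on $\Omega_I$. It vanishes identically only if $\Delta_I\varphi$ does.*

*(b) $\widehat{(K_m\varphi)}_I=H^I_m\,\widehat\varphi_I$.*

*(c) If $i,j\in I$ and $p(e_i)\ne p(e_j)$, then $\widehat{(p^i)}_I\not\equiv0$.*

**Proof.** (a) Pairing $L$ with $L\cup\{j\}$ gives $|\Delta_I\varphi(u)|\le C\min_{j\in I}u_j$. Moreover,
$$\int\min\{1,\min_j\tau_j\}\prod_{j\neq o}\tau_j^{-\xi_j-1}d\tau=\int_0^1\prod_{j\ne o}\frac{t^{-\xi_j}}{\xi_j}\,dt=\prod_{j\in I}\frac1{\xi_j}<\infty .$$
In the variables $\log\tau_j$, the function $\widehat\varphi_I$ is a Laplace transform. The claims follow, using homogeneity and continuity of $\Delta_I\varphi$.

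(b) We have $\Delta_IK_m\varphi(d)=\int\Delta_I\varphi(x\circ d)\,m(dx)$, and the integrand vanishes unless $x_I\gg0$. For such $x$, use homogeneity and substitute $\tau_j'=\tau_jx_j/x_o$. This produces the factor $x_o\prod_{j\ne o}(x_j/x_o)^{\xi_j}=x^\xi$. Fubini's theorem applies by (a).

(c) For $u\gg0$ we have $\Delta_Ip^i(u)=u_i\,\psi_{I\setminus i}(u)$, where
$$\psi_J(u)=\sum_{L\subseteq J}(-1)^{|J\setminus L|}p(u_{L\cup i}).$$
Suppose $|J|\ge2$ and $l\in J$, and let $u_l\to\infty$. The terms with $l\in L$ tend to $\pm p(e_l)$ and cancel, so $\psi_J\to-\psi_{J\setminus l}$. Hence $\psi_{I\setminus i}\equiv0$ would force $\psi_{\{j\}}\equiv0$. Letting $u_j\to\infty$ would then give $p(e_j)=p(e_i)$. Now apply (a). ∎

### C. Identification Results

The following lemma is the main step. In it, all vectors are indexed by a set $I$ with $|I|\ge2$.

**Lemma 3.** *Let $P$ be a nonnegative invertible matrix with positive diagonal. Let $m,\tilde m$ be measures on $\mathbb R^I_+$ with $m\{x\gg0\}>0$. Let $p>0$ and $\tilde p\ge0$ be Lipschitz on the simplex, with common vertex values $p(e_i)=\tilde p(e_i)$ that are distinct across $i$. Put*
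$$B(d,\xi)=\int p(x\circ d)\,\big((x\circ d)P\big)^\xi\,m(dx),$$
*and define $\tilde B$ likewise from $\tilde p,\tilde m$ and the same $P$. Suppose that*

*(i) $K_mp^i=K_{\tilde m}\tilde p^i$ for all $i\in I$;*

*(ii) $B(d,\xi)=\gamma(\xi)\tilde B(d,\xi)$ for all $d\gg0$ and $\xi\in\Omega_I$, where $\gamma$ is positive and smooth.*

*Then $p=\tilde p$.*

**Proof.** We first show that $\gamma$ is constant. Let $R_i=\{l:P(i,l)>0\}$, which contains $i$, and write $\xi(R)=\sum_{l\in R}\xi_l$.

Take a nonempty $E\subseteq I$ and let $R=\bigcup_{i\in E}R_i$. In (ii), set the coordinates of $d$ outside $E$ equal to $\varepsilon$. For $l\notin R$ we then have $((x\circ d)P)_l=\varepsilon(xP)_l$. Divide by $\varepsilon^{\xi(I\setminus R)}$ and let $\varepsilon\downarrow0$. By dominated convergence,
$$\int p(x\circ d_E)\prod_{l\in R}\big((x\circ d_E)P\big)_l^{\xi_l}\prod_{l\notin R}(xP)_l^{\xi_l}\,m(dx)=\gamma(\xi)\times(\text{the same with }\tilde p,\tilde m).\tag{VIII.3}$$
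Points with $x_E=0$ contribute nothing in the limit, because the product over $R$ tends to zero there.

Fix $i\ne j$. We show that the derivative of $\gamma$ in the direction $e_j-e_i$ vanishes.

*Step 1: $R_i$ and $R_j$ intersect.* Take $E=\{i\}$ and $d_E=e_i$ in (VIII.3). Cancelling $p(e_i)\prod_{l\in R_i}P(i,l)^{\xi_l}$ gives
$$\int x_i^{\xi(R_i)}\prod_{l\notin R_i}(xP)_l^{\xi_l}\,dm=\gamma(\xi)\int x_i^{\xi(R_i)}\prod_{l\notin R_i}(xP)_l^{\xi_l}\,d\tilde m .$$
The left side is positive. Both integrals depend on $(\xi_l)_{l\in R_i}$ only through its sum. So $\gamma$ is constant in the direction $e_l-e_i$ for each $l\in R_i$. The same holds with $j$ in place of $i$. Choosing $l\in R_i\cap R_j$ gives the claim.

*Step 2: $R_i$ and $R_j$ are disjoint.* Take $E=\{i,j\}$ and $d_E=e_i+\tau e_j$. After cancelling common factors, (VIII.3) becomes
$$\int p(x_ie_i+\tau x_je_j)\,\omega_\xi\,dm=\gamma(\xi)\int\tilde p(x_ie_i+\tau x_je_j)\,\omega_\xi\,d\tilde m,\tag{VIII.4}$$
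where
$$\omega_\xi(x)=x_i^{\xi(R_i)}x_j^{\xi(R_j)}\prod_{l\notin R}(xP)_l^{\xi_l}.$$
Letting $\tau\downarrow0$ gives
$$0<\int\omega_\xi\,dm=\gamma(\xi)\int\omega_\xi\,d\tilde m.\tag{VIII.5}$$

For $0<\lambda<1$ put
$$q(\lambda)=\int_0^\infty\big[p(e_i+\tau e_j)-p(e_i)\big]\tau^{-\lambda-1}d\tau,$$
and define $\tilde q$ likewise. Let $0<\lambda<\xi_i$ and $\xi'=\xi+\lambda(e_j-e_i)$, so that $(x_j/x_i)^\lambda\omega_\xi=\omega_{\xi'}$. Subtract $p(e_i)$ times (VIII.5) from (VIII.4), and integrate against $\tau^{-\lambda-1}d\tau$. This gives
$$q(\lambda)\int\omega_{\xi'}\,dm=\gamma(\xi)\,\tilde q(\lambda)\int\omega_{\xi'}\,d\tilde m .$$
By (VIII.5) at $\xi'$,
$$q(\lambda)\,\gamma\big(\xi+\lambda(e_j-e_i)\big)=\tilde q(\lambda)\,\gamma(\xi).$$

As $\lambda\downarrow0$ we have $\lambda q(\lambda)\to p(e_j)-p(e_i)\ne0$. So for small $\lambda$ the ratio $\gamma(\xi')/\gamma(\xi)$ equals $\tilde q(\lambda)/q(\lambda)$, which does not involve $\xi$. The derivative of $\log\gamma$ in the direction $e_j-e_i$ is therefore a constant $b$, and $\tilde q(\lambda)=e^{b\lambda}q(\lambda)$ for small $\lambda$. By uniqueness of the Laplace transform,
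$$\tilde p(u)=p(u\circ c)\quad\text{for }u\text{ supported in }E,\qquad\text{where }c=e_i+e^be_j .$$

It remains to show that $b=0$. Let $m'$ be the image of $\tilde m$ under $x\mapsto x\circ c$. For $l\in E$, hypothesis (i) now reads $K_mp^l=c_l^{-1}K_{m'}p^l$ on vectors supported in $E$. By Lemma 2(b) and (c), $H^E_m=c_l^{-1}H^E_{m'}$ for both $l=i$ and $l=j$. Since $H^E_m>0$, we get $c_i=c_j$, so $b=0$.

*Step 3: conclusion.* By Steps 1 and 2, $\gamma$ is constant. Fix $d\gg0$. The linear map $\mathcal L x=(x\circ d)P$ is invertible and sends the open orthant into itself. By (ii), the images under $\mathcal L$ of $p(x\circ d)\,m(dx)$ and $\gamma\,\tilde p(x\circ d)\,\tilde m(dx)$ have the same transform $H^I$.

Apply Lemma 1(a) to the functions $\varphi\circ\mathcal L^{-1}$, where $\varphi\ge0$ is homogeneous and zero off the open orthant. This gives
$$p(x\circ d)\,m^\circ(dx)=\gamma\,\tilde p(x\circ d)\,\tilde m^\circ(dx),$$
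where $m^\circ\neq0$ is the image of $|x|1\{x\gg0\}\,m(dx)$ under $x\mapsto[x]$, and $\tilde m^\circ$ is defined likewise. Comparing with the case $d=\mathbf 1$ yields
$$\tilde p(x)\,p(x\circ d)=p(x)\,\tilde p(x\circ d)\qquad\text{for }m^\circ\text{-almost every }x .$$
By continuity this holds, for every $d\gg0$, at any fixed $x\gg0$ in the support of $m^\circ$. So $\tilde p/p$ is constant on the open simplex, and hence on its closure. The vertex values show that the constant is one. ∎

**Lemma 4.** *Let $M$ be regular. Any model $\tilde M$ with the same $S$, the same sensor and the same response functions agrees with $M$.*

Here $\tilde M$ need not be regular.

**Proof.** *Dynamics.* Put $d_3=\mathbf 1$ in (IV.1) and sum over $a_2$ and $z_3$. The two models thus share the functions
$$\Phi^1_{zaz'}(d,d')=\int\pi_a(z,x\circ d)\,\big((x\circ d)P_{zaz'}\big)\cdot d'\ \mu_z(dx).\tag{VIII.6}$$
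At $(e_i,e_j)$ the value is $\pi_a(z,e_i)P_{zaz'}(i,j)\int x_i\,d\mu_z$. The integral is positive by A3, since $\mathcal K$ contains all singletons. Summing over $(a,z',j)$ determines the integral. Summing over $(z',j)$ then determines $\pi_a(z,e_i)>0$, and division determines $P$. All three are therefore common to the two models.

*Two identities.* Write $p_z=\pi_k(z,\cdot)$. The function (VIII.6) is linear in $d'$ and $P_{zkz^+}$ is invertible, so
$$K_{\mu_z}p_z^i=K_{\tilde\mu_z}\tilde p_z^i\qquad\text{for all }z,i.\tag{VIII.7}$$

Let $m_{zaz'd}$ be the image of $\pi_a(z,x\circ d)\,\mu_z(dx)$ under $x\mapsto(x\circ d)P_{zaz'}$. Apply the same linearity argument to (IV.1) with $h=(z,a,z',k,(z')^+)$. It shows that the function $K_{m_{zaz'd}}K_{\nu_a}p^i_{z'}$ of $d_2$ is common to the two models. By Lemma 2(b),
$$H^I_{m_{zaz'd}}\,H^I_{\nu_a}\,\widehat{(p^i_{z'})}_I=H^I_{\tilde m_{zaz'd}}\,H^I_{\tilde\nu_a}\,\widehat{(\tilde p^i_{z'})}_I .\tag{VIII.8}$$
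The vertex values are common and distinct. So by Lemma 2(c), neither $\widehat{(p^i_z)}_I$ nor $\widehat{(\tilde p^i_z)}_I$ vanishes identically when $i\in I$ and $|I|\ge2$.

*The probability of $k$.* Let $I\in\mathcal K$ with $|I|\ge2$. In (VIII.8) take $a=k$, $z'=z^+$, and $d$ with support $I$. The first factors on the two sides are then $B(d,\cdot)$ and $\tilde B(d,\cdot)$ of Lemma 3. The matrix there is the $I\times I$ block of $P_{zkz^+}$, and the measures are the images of $\mu_z,\tilde\mu_z$ under $x\mapsto x_I$. Conditions A1–A3 give the standing hypotheses of that lemma, and (VIII.7) gives (i).

The left side of (VIII.8) is not identically zero. Hence $\tilde B(d,\cdot)$ is not identically zero, and it is positive by Lemma 1. On the nonempty open set where $\widehat{(p^i_{z^+})}_I\ne0$, equation (VIII.8) shows that $B/\tilde B$ does not depend on $d$. By analyticity this holds on all of $\Omega_I$, which is (ii). Lemma 3 now gives $p_z=\tilde p_z$ on the face spanned by $I$. Thus $p_z=\tilde p_z$ on $\mathcal X$.

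*Initial beliefs.* For $|I|\ge2$ and $i\in I$, equation (VIII.7) gives
$$H^I_{\mu_z}\widehat{(p^i_z)}_I=H^I_{\tilde\mu_z}\widehat{(\tilde p^i_z)}_I .$$
If $I\in\mathcal K$, the second factors are equal and can be cancelled. If $I\notin\mathcal K$, the left side is zero, so $H^I_{\tilde\mu_z}=0=H^I_{\mu_z}$. Singletons were treated above. By Lemma 1(b), $\mu_z=\tilde\mu_z$.

*The other actions.* Let $\varphi(u)=|u|\,(\pi_a-\tilde\pi_a)(z,u)$. Summing (VIII.6) over $z'$ at $d'=\mathbf 1$ gives $K_{\mu_z}\varphi=0$. By Lemma 2, $\Delta_J\varphi=0$ for all $J\in\mathcal K$. The family $\mathcal K$ is closed under nonempty subsets, and Möbius inversion gives $\varphi(u_I)=\sum_{\emptyset\ne J\subseteq I}\Delta_J\varphi(u)$. Hence $\pi=\tilde\pi$ on $Z\times\mathcal X$.

*Private signals.* Since $\mu_z$ is carried by $\mathcal X$, we now have $m_{zaz'd}=\tilde m_{zaz'd}$. Let $I$ be reachable under $a$, through $z$ and $z'$, with $|I|\ge2$. By A2 and A3, $H^I_{m_{zaz'\mathbf 1}}>0$, so this factor cancels from (VIII.8).

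If $I\in\mathcal K$, the last factors cancel as well. If $I\notin\mathcal K$, then $H^I_{\nu_a}=0$ by A3, which forces $H^I_{\tilde\nu_a}=0$. In both cases $H^I_{\nu_a}=H^I_{\tilde\nu_a}$. For singletons both transforms equal one. Subsets of reachable sets are reachable, so Lemma 1(b) gives Blackwell equivalence on $I$. ∎

**Proof of Theorem 2.** Let $\mathcal S$ be the linear span of the measures
$$\Pr(z_1=z,\ w_1\in D,\ a_1=a,\ z_2=z',\ w_2\in\cdot\,)=\sum_j\Big(\int_D\Phi^1_{zaz'}(f(w),e_j)\,F(dw)\Big)F_j,$$
taken over all $z,a,z'$ and measurable sets $D$. This space is determined by the law of $\zeta$.

Suppose that $\eta\in\mathbb R^S$ is orthogonal to all the coefficient vectors on the right. By richness and continuity, $\Phi^1_{zkz^+}(d,\eta)=0$ for every $d\in X$. Evaluating at the vertices gives $P_{zkz^+}\eta^\top=0$, so $\eta=0$. Thus $\mathcal S=\operatorname{span}\{F_s\}$.

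By richness, $\sum_s\alpha_sF_s$ is a nonnegative measure if and only if $\alpha\ge0$. So the $F_s$ are linearly independent, and they are the extreme points of the set of probability measures in $\mathcal S$. The two models therefore have the same $n$ and, after relabeling, the same sensor.

Their densities for $\zeta$ coincide almost everywhere. Richness, continuity and homogeneity give $\Phi=\tilde\Phi$, and Lemma 4 gives agreement.

Every $I\in\mathcal K$ is reachable under $k$, because $P_{zkz^+}$ has positive diagonal. For $I\notin\mathcal K$, both $H^I_{\nu_k}$ and $H^I_{\tilde\nu_k}$ vanish, by A3 in each model and $\mu=\tilde\mu$. Hence $\nu_k=\tilde\nu_k$.

Finally, fix a belief $x\in\mathcal X$, a state $s$ with $x_s>0$, and $(z,a,z',s',w)$ with $P_{zaz'}(s,s')>0$. The probability that the next belief lies in a Borel set $D$ is
$$\int y_{s'}\,1\big\{[(xP_{zaz'})\circ y\circ f(w)]\in D\big\}\,\nu_a(dy).$$
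The integrand is a homogeneous function of $y_I$, where $I=\operatorname{supp}(xP_{zaz'})$ is reachable. So the two processes have the same initial law and the same transitions. ∎

**Proof of Theorem 3.** For $x\in\mathcal X$, each integrand in $E_aV(z,x)$ is a homogeneous function of $y_I$ for a reachable set $I$. By A3 it involves $V$ only on $Z\times\mathcal X$. So each $E_a$ acts on bounded Borel functions on $Z\times\mathcal X$, and it is the same operator in both models.

By (III.2), both value functions solve
$$V=x\cdot r(z,\cdot,a^0)-\log\pi_{a^0}+\beta E_{a^0}V\qquad\text{on }Z\times\mathcal X .$$
This is the inversion of [5], [6]. Its right side is a contraction, so the value functions coincide on $Z\times\mathcal X$. The vertices belong to $\mathcal X$, and
$$r(z,s,a)=V(z,e_s)+\log\pi_a(z,e_s)-\beta E_aV(z,e_s).\qquad∎$$

**Proof of Corollary 1.** We use Wald's theorem [22, Theorem 5.14 and Lemma 5.35] in the following form. Suppose that the parameter space is compact and metrizable. Suppose that the log-density is bounded above, upper semicontinuous in the parameter, and integrable at the true parameter. Then the maximum likelihood estimator approaches in probability the set of parameters that generate the true law.

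Our parameter space is compact in the weak topology, because $X$ is compact and the constraints on $\mu$ and $\nu$ are closed. For fixed continuous $V$, the value $E_aV(z,x)$ is jointly continuous in $x$ and the parameters. Indeed, the integral over $y$ is continuous under weak convergence, and the Gaussian densities have an integrable envelope. By (VIII.2), $V$ and $\pi$ depend continuously on the parameters in the supremum norm.

The density in (IV.2) is therefore continuous in the parameters, and it is uniformly bounded. The true expected log-density is at least the expected logarithm of a fixed reference density, uniform in $h$ and Gaussian in the readings. The latter is finite, since the readings have finite second moments. So Wald's theorem applies.

Consider any parameter that generates the true law. The law of $w_1$ is a mixture of $n$ distinct Gaussian translates with positive weights, and such translates are linearly independent. So this parameter has the true sensor, up to relabeling. That sensor is rich, so the response functions coincide. By Lemma 4 and Theorem 3, this parameter has the true $P$, $\mu$, $\nu_k$ and $r$. ∎

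### D. Other Sensors and Counterexamples

Let $\mathcal C_\delta=\{u\in\mathbb C^S:|\operatorname{Im}u_s|\le\tan\delta\,\operatorname{Re}u_s\text{ for all }s\}$, and write $\sigma(u)=\sum_su_s$.

**Lemma 5.** *In a soft-optimal model, each $\Phi_h$ is real analytic on the set where $d_1,d_2\gg0$. If the model is bounded, then $\Phi_h(e_n+\tau,\,e_n+\tau',\,d_3)$ is given by a convergent power series in $(\tau,\tau')$ for all small $\tau,\tau'\in\mathbb R_+^{n-1}$.*

**Proof.** Choose $\eta\in(0,\pi/2)$ with $\beta<\cos\eta$. Then choose $C$ with
$$\bar r+\beta(C+\eta)+\log|A|-\log\cos\eta<C .$$
Let $\mathcal U$ be the set of continuous functions $U$ on $Z\times(\mathcal C_\delta\setminus0)$ that are holomorphic in the interior and satisfy $|\operatorname{Re}U|\le C$ and $|\operatorname{Im}U|\le\eta$. This set is complete in the supremum norm.

We use the following observation. If $U$ is bounded and continuous on $\mathcal C_\delta\setminus0$ and holomorphic in the interior, and $\chi$ is a holomorphic map into $\mathcal C_\delta\setminus0$, then $U(\chi)$ is holomorphic. Indeed, it is the bounded pointwise limit of the holomorphic functions $U(\chi+\varepsilon\mathbf 1)$.

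For $U\in\mathcal U$, write $u'=(uP_{zaz'})\circ y\circ f(w)\in\mathcal C_\delta$ and define
$$q_a(z,u)=\frac{u\cdot r(z,\cdot,a)}{\sigma(u)}+\beta\sum_{z'}\iint\frac{\sigma(u')}{\sigma(u)}\,U(z',u')\,\nu_a(dy)F(dw),$$
where terms with $u'=0$ are zero. On the interior of $\mathcal C_\delta$, each $u'$ is either identically zero or never zero. So $q_a$ is continuous, and holomorphic in the interior.

The weights $\sigma(u')/\sigma(u)$ have argument at most $2\delta$ in absolute value. By (VIII.1), their total absolute mass is at most $1/\cos\delta$. Hence
$$|q_a|\le\frac{\bar r+\beta(C+\eta)}{\cos\delta},\qquad|\operatorname{Im}q_a|\le\frac{\beta\eta+(\bar r+\beta C)\sin2\delta}{\cos\delta}.$$
For small $\delta$ the second bound is at most $\eta$. Then $\sum_ae^{q_a}$ has argument at most $\eta$ in absolute value, and modulus at least $\cos\eta\sum_a|e^{q_a}|$.

For small $\delta$, the map $U\mapsto\log\sum_ae^{q_a}$ therefore sends $\mathcal U$ into itself. It is a contraction with modulus $\beta/(\cos\eta\cos\delta)<1$. Iterating from zero shows that its fixed point extends $V(z,u)/|u|$. Thus $\pi_a=e^{q_a-U}$ extends to a bounded continuous function on $\mathcal C_\delta\setminus0$ that is holomorphic in the interior.

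For $d_1,d_2$ in the interior of $\mathcal C_{\delta/2}$, the vectors $u$ and $v$ in (IV.1) lie in $\mathcal C_\delta$. For fixed $x$ and $y$, each is either identically zero or never zero. The integrand is holomorphic and locally bounded uniformly in $x,y$. This proves the first claim.

Now let the model be bounded. If $P_{zaz'}$ is positive, then $uP_{zaz'}$ lies in the interior of $\mathcal C_\delta$ for complex $u$ near $e_n$. If it has at most one nonzero column, its contribution to $E_aV$ is linear in $u$. So the functions $Q_a$, and hence $\pi$, extend holomorphically to a neighborhood of $e_n$.

Put $d_1=e_n+\tau$ and $d_2=e_n+\tau'$ in (IV.1). For fixed $x$ and $y$, each of $u$ and $v$ falls into one of two cases. In the first, it is a multiple of a fixed vertex, and its policy factor is constant. In the second, dividing it by its $n$th coordinate gives a holomorphic function of the form $e_n+O(|\tau|+|\tau'|)$. Boundedness of the model makes this estimate uniform in $x$ and $y$. The remaining factor of the integrand is a polynomial. So the integrand extends holomorphically to a fixed polydisc, with a uniform bound, and the second claim follows. ∎

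**Proof of Theorem 4.** By Lemma 4, it suffices to show that the sensors and the response functions coincide.

(a) By continuity and homogeneity, $\Phi_h-\tilde\Phi_h$ vanishes on a nonempty open subset of the product of the open orthants. By Lemma 5 and continuity, it vanishes everywhere.

(b) The $\rho$-density of $w_1$ is a combination of the functions $e^{\theta_sw}$ with positive coefficients. Exponentials with distinct rates are linearly independent on any set that is unbounded above. So the two models have the same $n$ and $\theta$.

We have $f(w)/f_n(w)=e_n+\tau(w)$, where $\tau_s(w)=c_se^{-\kappa_sw}$ with $c_s>0$ and $\kappa_s=\theta_n-\theta_s>0$. Suppose that a convergent power series $\sum_\alpha b_\alpha\tau^\alpha$ vanishes at $\tau(w)$ along a sequence $w\to\infty$. The exponents $\alpha\cdot\kappa$ are distinct, by independence over $\mathbb Q$, and only finitely many lie below any bound. If some $b_\alpha$ were nonzero, the nonzero term with the smallest exponent would dominate the sum as $w\to\infty$, by absolute convergence. So the series is zero.

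By continuity, the two densities of $\zeta$ coincide at all $(w_1,w_2,w_3)\in(\operatorname{supp}\rho)^3$. Apply the preceding observation to $\Phi_h-\tilde\Phi_h$ in each argument in turn, using Lemma 5 and linearity in $d_3$. The difference then vanishes on a nonempty open subset of the product of the open orthants. It vanishes everywhere, as in (a). ∎

**Proof of Proposition 1.** Let $D$ be the number of observable histories of length $T$, and let $c$ be the barycenter of $X$. Choose $D+2$ distinct small numbers $t_j>0$, and put
$$\nu^j=\tfrac n2\big(\delta_{c+t_j(e_1-e_2)}+\delta_{c-t_j(e_1-e_2)}\big).$$
These are linearly independent standard measures. Replace $\nu_k$ by $(1-\varepsilon)\nu_k+\varepsilon\sum_j\lambda_j\nu^j$, where $\lambda$ ranges over an open simplex of dimension $D+1$.

By (VIII.2), the policy depends continuously on $\nu_k$ in total variation. So these models are regular for small $\varepsilon$, and the law of the data is a continuous function of $\lambda$ with values in $\mathbb R^D$. By invariance of domain, this function is not injective. ∎

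**Proof of Proposition 2.** Let $\phi$ be the standard normal density, and let $\varsigma(v)=\sin(2\pi v)$. For $\varepsilon\in\{0,1\}$, let the private signal $Y$ have density
$$\phi(v+\tfrac12)\,(1+\varepsilon\varsigma(v))\ \text{ in state 1},\qquad\phi(v-\tfrac12)\,(1+\varepsilon\varsigma(v))\ \text{ in state 2}.$$
The ratio of the second density to the first is $e^v$, so $Y$ is its own log-likelihood ratio. Let $\eta$ be an independent variable with density $\phi(v)(1-(1-\varepsilon)\varsigma(v))$.

With $c=e^{-2\pi^2}$, the moment generating functions of $Y$ and $\eta$ are
$$e^{\mp\lambda/2+\lambda^2/2}\big(1-\varepsilon c\,\varsigma(\lambda)\big)\qquad\text{and}\qquad e^{\lambda^2/2}\big(1-(1-\varepsilon)c\,\varsigma(\lambda)\big).$$
Taking $\lambda=0$ confirms that all three densities integrate to one. The product of the two functions is the same for $\varepsilon=0$ and $\varepsilon=1$. So, in each state, the law of $Y+\eta$ does not depend on $\varepsilon$.

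Take two actions, a singleton $Z$, a Gaussian sensor with distinct means, and a positive invertible transition matrix that does not depend on the action. Let $x_0$ be the uniform prior updated by one private signal, and set
$$\pi_k(x)=\tfrac14+\tfrac12\Pr\big(\log(x_2/x_1)+\eta<0\big).$$
This policy is Lipschitz because $\eta$ has Gaussian tails, and both models are regular.

Given $(s_1,w_1)$, the first action is $k$ with probability
$$\tfrac14+\tfrac12\Pr\Big(Y+\eta+\log\frac{f_2(w_1)}{f_1(w_1)}<0\ \Big|\ s_1,w_1\Big),$$
which does not depend on $\varepsilon$. This proves the first claim. If all transition probabilities are changed to $\tfrac12$, the periods become independent copies of the first, which proves the second. ∎
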